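# Randomized Differences for Non-smooth Convex Optimization over Time-Varying Networks: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhao, Hong and Zamani (arXiv:1806.08537) state that a distributed Kiefer–Wolfowitz algorithm converges almost surely to the minimizer of a sum of non-smooth convex functions. This theorem is false as stated, so it has no proof at full strength. Its step-sizes are summable, and the estimates can stop short of the minimizer. A two-dimensional example shows that non-summable step-sizes alone do not repair it. We prove that the original algorithm does converge to a common feasible point. We then obtain the intended conclusion, with the same objectives, constraints, networks and noises, after two changes: non-summable step-sizes and a small random shift of the query points. The proof uses one energy inequality and a compactness argument.

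**Index Terms.** Distributed stochastic optimization, randomized differences, non-smooth convex functions, counterexample.

## I. Introduction

In many networked problems, agents must minimize the sum of their convex objectives although each can only measure noisy values of its own. A natural method is to average the estimates of neighbors, take a finite-difference step, and project onto the local constraint set. Finite differences entered stochastic approximation in [2], and randomized differences using two measurements were developed in [3], [4].

When subgradients are available, this scheme is well understood [5], [6], including the case of different constraint sets [7]–[9]. Without subgradients, non-smoothness is usually treated by random smoothing [10], [11]. Pang and Hu [12] use smoothing to obtain exact convergence of a distributed gradient-free method.

Wang, Zhao, Hong and Zamani [1] apply randomized differences directly to the non-smooth objectives. Their main theorem is the following.

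**Claim** ([1, Theorem 2]). *Take step-sizes $\iota_k=k^{-1-\epsilon}$ and difference widths $c_k=k^{-\delta}$, where $0<\epsilon\le\delta<\frac12+\epsilon$. Under Hypotheses 1–4 of [1], every agent's estimate in the two-sided algorithm converges almost surely to the optimal solution $\xi^*$.*

All references to [1] concern the June 2018 preprint. We have not examined the later journal version. Our results are as follows.

- **(a)** The Claim is false, already for the objective $|x|$. In dimension two, the algorithm also fails with non-summable step-sizes (Theorem 1).
- **(b)** Under the original hypotheses, the estimates converge to a common feasible point. Its mean-square distance from a common starting point has a bound that does not depend on where the minimizer lies (Theorem 2).
- **(c)** With non-summable step-sizes and shifted query points, the estimates converge to the solution set almost surely and in mean square. No shift is needed in dimension one or for differentiable objectives (Theorem 3).

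Several ingredients are borrowed. The shift is the double smoothing of Duchi, Jordan, Wainwright and Wibisono [11], and [12] is the closest positive result we know of. Measuring the effect of averaging by the variance it removes is standard [13]. The last step in the proof of Theorem 3 is the classical trapping argument for subgradient methods, used for networks in [9]. Our simplification is to keep the removed variance in the descent inequality, so that one compactness argument gives consensus, feasibility and optimality together.

Section II formulates the problem, and Section III gives the algorithm and hypotheses. Section IV contains the main results. Section V revisits the numerical example of [1], and Section VI concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $P_Y$ for the projection onto a closed convex set $Y$. For a vector $\Delta$ with nonzero entries, $\Delta^-$ is the vector of their reciprocals.

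## II. Mathematical Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

We use three textbook facts.

1. The projection onto a nonempty closed convex set is $1$-Lipschitz.
2. A differentiable convex function on $\mathbb R^m$ has a continuous gradient.
3. A series of martingale differences with summable second moments converges almost surely (a.s.).

No result of [1] is used.

### B. Problem Formulation

A network of $n$ agents is to solve

$$
\min\ F(\xi)=\sum_{i=1}^n f^i(\xi)\qquad\text{subject to}\qquad \xi\in X=\bigcap_{i=1}^n X_i .
$$

The sets $X_i\subset\mathbb R^m$ are compact and convex, and $X\ne\emptyset$. Let $F^*$ be the optimal value and $X^*$ the solution set, which is nonempty, compact and convex. Let $K$ be the convex hull of $\bigcup_iX_i$, and let $R$ be its diameter. At time $k$, the network has a deterministic edge set $\mathcal E_k$ and nonnegative weight matrix $W_k=[w_k^{ij}]$.

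## III. Distributed Algorithm and Hypotheses

### A. The Algorithm

Fix $(\sigma,\tau)=(1,1)$, $(1,0)$ or $(0,1)$, for two-sided, right-sided or left-sided differences respectively. Starting from $\xi_1^i\in X_i$, agent $i$ computes

$$
\begin{aligned}
x_k^i&=\sum_{j}w_k^{ij}\xi_k^j,\qquad \tilde x_k^i=x_k^i+\rho_kU_k^i,\\
d_k^i&=\frac{f^i(\tilde x_k^i+\sigma c_k\Delta_k^i)-f^i(\tilde x_k^i-\tau c_k\Delta_k^i)+\zeta_k^i}{(\sigma+\tau)c_k}\,(\Delta_k^i)^-,\\
\xi_{k+1}^i&=P_{X_i}\big(x_k^i-\iota_kd_k^i\big).
\end{aligned}\tag{1}
$$

Here $\Delta_k^i$ is the dither, $\zeta_k^i$ is the difference of the two measurement errors, $U_k^i$ is a standard Gaussian vector, and $\rho_k\ge0$ is deterministic.

The algorithm of [1] is the case $\rho_k\equiv0$, which we call *unshifted*. The shift requires no additional measurement or communication. All $\xi_k^i$ and $x_k^i$ lie in $K$.

### B. Hypotheses

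Let $\mathcal F_k$ be generated by the initial states and by all dithers, shifts and noises with time index less than $k$.

**Hypothesis 1.** Each $f^i:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz.

**Hypothesis 2.** Each $W_k$ is doubly stochastic. There is $\eta>0$ such that $w_k^{ij}\ge\eta$ whenever $j=i$ or $(j,i)\in\mathcal E_k$. There is $\kappa\ge1$ such that $\mathcal E_k\cup\dots\cup\mathcal E_{k+\kappa-1}$ is strongly connected for every $k$.

**Hypothesis 3.**

- (a) The entries $\Delta_k^{il}$ of $\Delta_k^i$ are independent, with $|\Delta_k^{il}|\le a$, $|1/\Delta_k^{il}|\le b$ and $\mathbb E[1/\Delta_k^{il}]=0$.
- (b) $\Delta_k^i$ is independent of $(\mathcal F_k,U_k^i,\zeta_k^i)$, and $U_k^i$ is independent of $\mathcal F_k$.
- (c) $\mathbb E(\zeta_k^i)^2\le e^2$ for a constant $e\ge0$.

**Hypothesis 4.** The deterministic sequences $\iota_k,c_k>0$ satisfy $c_k\to0$ and $\sum_k\iota_k^2/c_k^2<\infty$.

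**Remark 1.** For the unshifted algorithm, these conditions follow from those of [1], with its independence assumptions read as joint independence. That paper also requires non-smooth objectives, complete union graphs, identically distributed dithers, centered noise, and

$$
\sum_k\iota_k<\infty,\qquad \sum_k\iota_k/c_k=\infty,\qquad \sum_k\iota_kc_k<\infty. \tag{2}
$$

It takes $c_k$ to be decreasing. The sequences in the Claim satisfy both Hypothesis 4 and (2).

## IV. Main Results

We first disprove the Claim, then determine what its hypotheses do imply, and finally prove the corrected theorem.

**Theorem 1.** *Consider the unshifted algorithm with any number of agents. In each case below, there is an instance satisfying Hypotheses 1–3 of [1], with a unique minimizer $\xi^*$, in which all estimates stay a fixed positive distance from $\xi^*$ on every sample path.*

- *(a) $m=1$, the sequences $\iota_k,c_k$ are any of those in the Claim, and any of the three differences is used.*
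- *(b) $m=2$, the sequences are any that satisfy Hypothesis 4 with $c_k$ nonincreasing, and two-sided differences are used. In particular, $\sum_k\iota_k=\infty$ is allowed.*

*Proof.* In both cases take the complete graph with weights $1/n$, zero noise, and independent dither entries uniform on $\{-1,1\}$.

(a) Let $A=2+\sum_k\iota_k$, which is finite. Take $f^i(x)=|x|$, $X_i=[-A,A]$ and $\xi_1^i=A$, so that $\xi^*=0$. Since $c_k\le1$, both query points are nonnegative whenever $x_k^i\ge1$, and then $d_k^i=1$. By induction,

$$
\xi_k^i=2+\sum_{s\ge k}\iota_s>2\qquad\text{for all } i,k.
$$

(b) The ratio $\iota_k/c_k$ is bounded, so we can choose $\nu>0$ with $3\nu\iota_k\le c_k$ for all $k$. Take

$$
f^i(p,q)=\nu\big(|2p+q|-p/2\big),\qquad X_i=[-2c_1,2c_1]^2,\qquad \xi_1^i=(0,c_1).
$$

On $X$ we have $f^i/\nu\ge\max\{-p/2,\ 3p/2-2c_1\}\ge-c_1/2$. Equality holds throughout only at $\xi^*=(c_1,-2c_1)$.

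Consider the triangles

$$
T_k=\{(p,q):\ 2p+q\ge c_k/2,\ \ |q-c_1|\le-p\}.
$$

They increase with $k$. Their points satisfy $0\le2p+q\le p+c_1$, hence $-c_1\le p\le0$ and $0\le q\le2c_1$. Thus $T_k\subset X$ and $\operatorname{dist}(\xi^*,T_k)\ge c_1$. It remains to show that $\xi_k^i\in T_k$ for all $i$, which is true for $k=1$.

Assume it at time $k$. By convexity, $x_k^i=(p,q)\in T_k$. The two-sided difference is unchanged when the dither is negated, so we may take $\Delta_k^i=(1,\pm1)$. Put $y=2p+q$ and $\mu=2\pm1$. Direct calculation gives

$$
\iota_kd_k^i=\lambda\,(1,\pm1),\qquad \lambda=\nu\iota_k\big(\min\{y/c_k,\mu\}-\tfrac12\big)\ge0 .
$$

Subtracting this vector preserves $|q-c_1|\le-p$. It lowers $y$ by

$$
\mu\lambda\le3\nu\iota_k\big(y/c_k-\tfrac12\big)\le y-c_k/2 .
$$

The new point therefore lies in $T_k\subset T_{k+1}$, and the projection leaves it fixed. ∎

**Remark 2.** Part (a) refutes Theorems 2 and 3, Corollary 1 and Lemma 11 of [1]. The proof of that lemma drops the initial error when telescoping. It also bounds increasing partial sums, such as $\sum_{s\le k}s^{-1-\epsilon}$, by $O(k^{-\epsilon})$, a bound valid only for the tails.

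The consensus and convergence assertions [1, Theorem 1 and Lemma 10] remain true.

**Theorem 2.** *Assume Hypotheses 1–4 and $\sum_k\iota_k<\infty$. Then all $\xi_k^i$ converge a.s. to one random point $\xi_\infty\in X$.*

*Put $G=mabL$ and $S_k=G+\sqrt m\,be/c_k$. If all agents start at a fixed $z\in X$, then*

$$
\big(\mathbb E\|\xi_\infty-z\|^2\big)^{1/2}\le B:=2G\sum_k\iota_k+\Big(\sum_k\iota_k^2S_k^2\Big)^{1/2}<\infty .
$$

The constant $B$ does not depend on the sets $X_i$. Hence the Claim fails for every admissible noise and network whenever the common starting point is farther than $B$ from $X^*$.

The proof uses three lemmas, all proved in the Appendix. They assume only Hypotheses 1–4. Define

$$
h_k^i=\mathbb E[d_k^i\mid\mathcal F_k],\qquad V_k(z)=\sum_i\|\xi_k^i-z\|^2,\qquad D_k=\sum_{i,j}w_k^{ij}\|\xi_k^j-x_k^i\|^2 .
$$

**Lemma 1.** *We have $\|h_k^i\|\le G$ and $\mathbb E\|d_k^i\|^2\le S_k^2$. Moreover, $\sum_k\iota_k^2S_k^2<\infty$. Consequently $\sum_k\iota_k^2\|d_k^i\|^2<\infty$ and $\iota_kd_k^i\to0$ a.s.*

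**Lemma 2.** *For every $z\in X$,*

$$
V_{k+1}(z)\le V_k(z)-D_k-2\iota_k\sum_i\langle h_k^i,x_k^i-z\rangle+r_k(z), \tag{3}
$$

*where*

$$
r_k(z)=\iota_k^2\sum_i\|d_k^i\|^2-2\iota_k\sum_i\langle d_k^i-h_k^i,x_k^i-z\rangle .
$$

*If $z_k\in X$ is $\mathcal F_k$-measurable for each $k$, then $\sum_kr_k(z_k)$ converges a.s.*

**Lemma 3.** *Fix a sample path on which $\iota_kd_k^i\to0$ for all $i$. Suppose that $D_k+\dots+D_{k+\kappa-1}\to0$ along a subsequence of times $k$. Then there is $z\in X$ such that, along a further subsequence, $\xi_{k+l}^i\to z$ and $x_{k+l}^i\to z$ for all $i$ and $0\le l<\kappa$.*

*Proof of Theorem 2.* Fix $z\in X$. By (3) and Lemma 1, the sequence

$$
V_k(z)+\sum_{s\ge k}\big(2nGR\iota_s+r_s(z)\big)
$$

decreases by at least $D_k$ at step $k$. Almost surely the tail sum tends to zero, so the sequence is bounded below. Hence $V_k(z)$ converges and $\sum_kD_k<\infty$.

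Almost surely, this holds simultaneously for all $z$ in a countable dense subset of $X$. It then holds for all $z\in X$, because every $V_k$ is $2nR$-Lipschitz on $K$. Lemma 3 provides $\xi_\infty\in X$ with $V_k(\xi_\infty)\to0$ along a subsequence, and therefore along the whole sequence.

Now let all agents start at $z$, and put $N_k=(\mathbb EV_k(z)/n)^{1/2}$. Then $N_1=0$ and $N:=\sup_kN_k\le R$. Double stochasticity and the Cauchy–Schwarz inequality give $\mathbb E\sum_i\|x_k^i-z\|\le nN_k$. Taking expectations in (3) yields

$$
N_{k+1}^2\le N_k^2+2G\iota_kN+\iota_k^2S_k^2 .
$$

Summing, we get $N^2\le2GN\sum_k\iota_k+\sum_k\iota_k^2S_k^2$, so $N\le B$. Bounded convergence finishes the proof. ∎

We now state the corrected form of the Claim.

**Theorem 3.** *Assume Hypotheses 1–4, $\sum_k\iota_k=\infty$, and one of the following:*

- *(i) $\rho_k>0$, $\rho_k\to0$ and $c_k/\rho_k\to0$;*
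- *(ii) $\rho_k\equiv0$ and every $f^i$ is differentiable;*
- *(iii) $\rho_k\equiv0$ and $m=1$.*

*Then, for each of the three differences,*

$$
v_k:=\min_{z\in X^*}\sum_i\|\xi_k^i-z\|^2\longrightarrow0
$$

*almost surely and in expectation. In particular, if the minimizer $\xi^*$ is unique, then every $\xi_k^i$ converges to $\xi^*$ almost surely and in mean square.*

For example, case (i) covers all objectives in Hypothesis 1 with

$$
\iota_k=k^{-1-\epsilon},\qquad c_k=k^{-\delta},\qquad \rho_k=\sqrt{c_k},\qquad \epsilon\le0<\delta<\tfrac12+\epsilon .
$$

Conditions (i)–(iii) enter only through the next lemma, also proved in the Appendix.

**Lemma 4.** *Under the assumptions of Theorem 3, there are constants $\beta_k\to0$ such that*

$$
\langle h_k^i,x_k^i-z\rangle\ge f^i(x_k^i)-f^i(z)-\beta_k\qquad\text{for all } i \text{ and all } z\in K .
$$

*Proof of Theorem 3.* The minimum defining $v_k$ is attained at $z_k=P_{X^*}(\frac1n\sum_i\xi_k^i)$, which is $\mathcal F_k$-measurable. Put

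$$
r_k=r_k(z_k),\qquad g_k=2\Big(\sum_if^i(x_k^i)-F^*-n\beta_k\Big).
$$

Since $K$ is compact, $|g_k|\le C$ for a constant $C$. Lemmas 2 and 4 give

$$
v_{k+1}\le V_{k+1}(z_k)\le v_k-D_k-\iota_kg_k+r_k. \tag{4}
$$

Fix a path on which $\sum_kr_k$ converges and $\iota_kd_k^i\to0$ for all $i$. Almost every path has these properties.

Divide time into blocks $I_t=\{k_t,\dots,k_t+\kappa-1\}$, where $k_t=1+t\kappa$. Set

$$
\alpha_t=\sum_{s\in I_t}\iota_s,\qquad \Gamma_t=\frac1{\alpha_t}\sum_{s\in I_t}(D_s+\iota_sg_s),\qquad u_t=v_{k_t}+\sum_{s\ge k_t}r_s .
$$

Then $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, $\Gamma_t\ge-C$ and $u_t-v_{k_t}\to0$. Summing (4) over a block gives

$$
u_{t+1}\le u_t-\alpha_t\Gamma_t. \tag{5}
$$

Fix $\gamma>0$. We show that there are $\theta>0$ and $t_0$ such that

$$
t\ge t_0\ \text{ and }\ u_t\ge\gamma\quad\Longrightarrow\quad\Gamma_t\ge\theta. \tag{6}
$$

Otherwise there is a subsequence on which $u_t\ge\gamma$ and $\limsup\Gamma_t\le0$. On it,

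$$
0\le\sum_{s\in I_t}D_s\le\alpha_t(\Gamma_t+C)\to0 .
$$

By Lemma 3, on a further subsequence all $\xi_s^i$ and $x_s^i$ with $s\in I_t$ tend to one point $z\in X$. Since $\Gamma_t\ge\min_{s\in I_t}g_s$, we obtain

$$
0\ge\limsup\Gamma_t\ge2\big(F(z)-F^*\big).
$$

Thus $z\in X^*$, and $v_{k_t}\le V_{k_t}(z)\to0$ on this subsequence. This contradicts $u_t\ge\gamma$ and proves (6).

Increase $t_0$ so that $C\alpha_t\le\gamma$ for $t\ge t_0$. The sequence $u_t$ is bounded below and $\sum_t\alpha_t=\infty$, so (5) and (6) force $u_t<\gamma$ for some $t\ge t_0$. From then on $u_t\le2\gamma$: below $\gamma$ it can rise by at most $\gamma$, and at or above $\gamma$ it decreases.

As $\gamma$ was arbitrary, $v_{k_t}\to0$. By (4), $v_{k+1}\le v_k+o(1)$, and the blocks have fixed length, so $v_k\to0$. Finally, $v_k\le nR^2$ gives $\mathbb Ev_k\to0$. ∎

**Remark 3.** The argument in [1] relies on geometric mixing of the products $W_k\cdots W_s$, two consensus lemmas, Lebourg's mean value theorem and an almost-supermartingale theorem. None of these is needed here. Its consensus proof also uses $\|\xi_{k+1}^i-x_k^i\|\le\iota_k\|d_k^i\|$, which can fail when $x_k^i\notin X_i$. Theorems 2 and 3 allow different sets $X_i$ and require no interior point of $X$.

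## V. Numerical Example Revisited

The simulation in [1] uses five scalar functions $f^i(\xi)=(\xi-b_i)^2$, where the $b_i$ have mean $\xi^*=1$, and takes $\iota_k=k^{-3/2}$. Without noise, the two-sided difference equals $2(x_k^i-b_i)$. While the projections are inactive, the network average $\bar\xi_k$ therefore satisfies

$$
\bar\xi_{k+1}-1=(\bar\xi_1-1)\prod_{s=1}^k\big(1-2s^{-3/2}\big).
$$

No factor vanishes and $\sum_ss^{-3/2}<\infty$, so the product has a nonzero limit, approximately $-0.02$. About two percent of the initial error remains forever. On a plot, this can look like convergence to $\xi^*$.

## VI. Conclusions

The main theorem of [1] fails for two separate reasons. Summable step-sizes limit how far the estimates can travel, and randomized differences can stall along a kink of a convex function. Non-summable step-sizes and a vanishing shift remove both obstacles, and Theorem 1 shows that changing the step-sizes alone is insufficient. We do not claim a convergence rate, nor convergence to a single point in Theorem 3 when there are several minimizers.

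## Appendix

### A. Proof of Lemma 1

Split $d_k^i$ into the part containing $f^i$ and the part containing $\zeta_k^i$. The first has norm at most $L\|\Delta_k^i\|\,\|(\Delta_k^i)^-\|\le G$. The second has $L^2$ norm at most $\sqrt m\,be/c_k$. Its conditional mean is zero, because $(\Delta_k^i)^-$ is centered and independent of $(\mathcal F_k,\zeta_k^i)$. This gives both bounds.

Since $c_k$ is bounded, $S_k=O(1/c_k)$. Hypothesis 4 now yields

$$
\mathbb E\sum_k\iota_k^2\|d_k^i\|^2\le\sum_k\iota_k^2S_k^2<\infty .\qquad∎
$$

### B. Proof of Lemma 2

Since $x_k^i$ is a weighted mean of the $\xi_k^j$,

$$
\sum_jw_k^{ij}\|\xi_k^j-z\|^2=\|x_k^i-z\|^2+\sum_jw_k^{ij}\|\xi_k^j-x_k^i\|^2 .
$$

The columns of $W_k$ sum to one, so summing over $i$ gives $\sum_i\|x_k^i-z\|^2=V_k(z)-D_k$. Also $\|\xi_{k+1}^i-z\|\le\|x_k^i-z-\iota_kd_k^i\|$, because $z\in X_i$. Squaring and summing proves (3).

The first part of $r_k(z_k)$ is a.s. summable by Lemma 1. For each $i$, the terms $\iota_k\langle d_k^i-h_k^i,x_k^i-z_k\rangle$ are martingale differences with second moments at most $R^2\iota_k^2S_k^2$. Their series therefore converges a.s. ∎

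### C. Proof of Lemma 3

By the definition of $D_s$,

$$
\|\xi_s^j-x_s^i\|\le\sqrt{D_s/\eta}\qquad\text{if } j=i\text{ or }(j,i)\in\mathcal E_s. \tag{7}
$$

Since $\xi_s^i\in X_i$, it follows that

$$
\|\xi_{s+1}^i-\xi_s^i\|\le\|x_s^i-\iota_sd_s^i-\xi_s^i\|\le\sqrt{D_s/\eta}+\iota_s\|d_s^i\|. \tag{8}
$$

Pass to a subsequence on which each $\xi_k^i$ converges to some $z^i\in X_i$ and the graph $\mathcal E_k\cup\dots\cup\mathcal E_{k+\kappa-1}$ is constant. By (7) and (8), both $\xi_{k+l}^i$ and $x_{k+l}^i$ tend to $z^i$ for $0\le l<\kappa$.

By (7) again, $z^j=z^i$ for each edge $(j,i)$ of the union graph. That graph is connected, so all $z^i$ equal one point, which lies in $\bigcap_iX_i=X$. ∎

### D. Proof of Lemma 4

Write $x=x_k^i$ and $\phi(y)=\mathbb Ef^i(y+\rho_kU)$, with $U$ standard Gaussian. The function $\phi$ is convex, and $|\phi-f^i|\le L\sqrt m\,\rho_k$. By Hypothesis 3,

$$
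h_k^i=\mathbb E_\Delta\big[Q(\Delta)\Delta^-\big],\qquad Q(\Delta)=\frac{\phi(x+\sigma c_k\Delta)-\phi(x-\tau c_k\Delta)}{(\sigma+\tau)c_k},
$$

where $\Delta$ has the law of $\Delta_k^i$ and $x$ is held fixed.

*Cases (i) and (ii).* There are constants $\omega_k\to0$, uniform in $i$ and $x\in K$, such that

$$
\|\nabla\phi(y)-\nabla\phi(x)\|\le\omega_k\qquad\text{whenever }\|y-x\|\le\sqrt m\,ac_k .
$$

In case (i), differentiating the Gaussian density gives $\nabla\phi(y)=\rho_k^{-1}\mathbb E[f^i(y+\rho_kU)U]$. This gradient is $(L\sqrt m/\rho_k)$-Lipschitz, so $\omega_k=maLc_k/\rho_k$ works. In case (ii), $\nabla\phi=\nabla f^i$ is uniformly continuous on a compact neighborhood of $K$.

The ordinary mean value theorem now gives $|Q(\Delta)-\langle\nabla\phi(x),\Delta\rangle|\le\sqrt m\,a\omega_k$. Hypothesis 3(a) implies $\mathbb E[\Delta^-\Delta^\top]=I$, so $\|h_k^i-\nabla\phi(x)\|\le mab\,\omega_k$. By convexity, $\langle\nabla\phi(x),x-z\rangle\ge\phi(x)-\phi(z)$. The lemma follows with

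$$
\beta_k=2L\sqrt m\,\rho_k+mabR\,\omega_k .
$$

*Case (iii).* Here $\phi=f^i$, and $s=Q(\Delta)/\Delta$ is the slope of the chord between the two query points, so $|s|\le L$. The convex function $y\mapsto f^i(y)-sy$ takes equal values at these points. It therefore has a global minimizer $y$ between them, and $|y-x|\le ac_k$. Hence

$$
s(x-z)\ge s(y-z)-Lac_k\ge f^i(y)-f^i(z)-Lac_k\ge f^i(x)-f^i(z)-2Lac_k .
$$

Averaging over $\Delta$ proves the lemma with $\beta_k=2Lac_k$. ∎

## References

[1] Y. Wang, W. Zhao, Y. Hong and M. Zamani, "Subgradient-free stochastic optimization algorithm for non-smooth convex functions over time-varying networks," arXiv:1806.08537, June 2018.

[2] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.

[3] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, vol. 37, 1992.

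[4] H. F. Chen, T. E. Duncan and B. Pasik-Duncan, "A Kiefer–Wolfowitz algorithm with randomized differences," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[5] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] S. S. Ram, A. Nedić and V. V. Veeravalli, "Distributed stochastic subgradient projection algorithms for convex optimization," *J. Optim. Theory Appl.*, vol. 147, 2010.

[7] I. Lobel, A. Ozdaglar and D. Feijer, "Distributed multi-agent optimization with state-dependent communication," arXiv:1004.0969, 2010.

[8] P. Lin, W. Ren and Y. Song, "Distributed multi-agent optimization subject to nonidentical constraints and communication delays," *Automatica*, vol. 65, 2016.

[9] P. Wang and W. Ren, "Distributed subgradient-based multi-agent optimization with more general step sizes," arXiv:1602.00048, 2016.

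[10] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[11] J. C. Duchi, M. I. Jordan, M. J. Wainwright and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] Y. Pang and G. Hu, "Gradient-free distributed optimization with exact convergence," arXiv:2004.05963, 2020.

[13] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, 2009.
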